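\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\mkern-9.5mu\perp}
\newcommand{\ETT}{\theta_{\mathrm{ETT}}}
\newcommand{\ATE}{\theta_{\mathrm{ATE}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{\bf\Large Proximal Data Fusion for Identification and Estimation of\\
Long-Term Causal Effects without External Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short-term experiment, a confounded long-term observational study and a proxy of the latent confounder can together identify a long-term causal effect. The main theorems of this kind assume external validity: given the covariates, the experiment represents the observational population. We remove this assumption when the proxy is recorded in both samples. Enrollment in the experiment may depend on the confounder, and both the proxy and the short-term outcome may respond to treatment. We give two approaches. The first identifies the effect whenever the experimental population lies between the untreated and the treated in likelihood-ratio order, with no bound or model for its distance from the target population. External validity is the case in which an unknown monotone function is one particular straight line. The second approach imposes no ordering and gives the exact identified set when the selection ratios separate latent values. For a finite confounder this set is generically a point. For an atomless confounder it shows that the first approach cannot be extended. We construct an estimator with a polynomial rate for continuous confounders and an asymptotically normal one for finite confounders.
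\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments often end before the outcome of interest occurs. Observational records cover longer periods, but in them the treatment is confounded. \citet{athey2020} combined the two sources under a condition that essentially prevents the latent confounder from acting directly on the long-term outcome. \citet{ghassami2022} removed that restriction with their proximal data fusion theorem, which uses one proxy of the confounder and builds on \citet{miao2018} and \citet{cui2024}. \citet{imbens2025} obtained related theorems in which a sequence of short-term outcomes supplies the proxies.

These theorems use the experiment as a stand-in for the observational population. This is external validity, and it sits uneasily with latent confounding. If unmeasured family resources influence which children attend small classes, they may also influence which children take part in a class-size experiment. We therefore ask: \emph{can an experiment correct long-term confounding when it is itself selected on the confounder?}

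We show that it can. In each treatment arm, consider the density of the confounder in the observational sample relative to the experiment, which we call the \emph{selection ratio}. We embed the usual bridge equation in a family of equations, obtained by pooling the two samples with a variable weight. The solutions trace out a Stieltjes transform. This identifies the distribution of the selection ratio and the regression of the long-term outcome on it (Theorem~\ref{thm:arm}). What remains is to align the two arms, and randomization helps here because it gives both experimental arms the same latent population.

Our first approach assumes that one selection ratio is an unknown decreasing function of the other. External validity says that this function is a specific linear one. Theorem~\ref{thm:main}, our main result, identifies the effect for every decreasing function, with a confounder of any dimension, and returns the formula of \citet{ghassami2022} in the linear case. Our second approach assumes only that the selection ratios are one-to-one. Theorem~\ref{thm:sharp} gives the identified set and a necessary and sufficient condition for point identification. In particular, for a finite confounder external validity can generically be dropped with nothing in its place.

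Relative to \citet{imbens2025}, we need no further variable and no further conditional independence. With finitely valued variables, their two completeness conditions are all that we ask of the proxies. In general we need a family of bridge functions, or a condition that compares the two proxies. Relative to \citet{ghassami2022}, we also need the proxy to be recorded in the experiment, to follow the same mechanism there, and not to affect the treatment. Example~\ref{ex:fail} shows that recording it is necessary.

Several ideas come from earlier work. Using a population label as a third measurement of a latent variable goes back to \citet{hui1980}. Spectral identification from three measurements is developed by \citet{hu2008} and \citet{hs2008}, and is applied to confounding by \citet{kuroki2014} and \citet{deaner2023}. \citet{mazaheri2025} recover latent mixtures from moments built with proxies. \citet[Appendix~A]{deaner2023} points out that treatment-dependent proxies leave a separate relabeling of the confounder in each arm, and obtains bounds from a rank condition on outcomes. We resolve the relabeling through the experiment and put no rank condition on outcomes. Our quantile formula is a latent analogue of changes-in-changes \citep{athey2006}. Rearrangement bounds for other data combination problems appear in \citet{fan2014} and \citet{kawato2026}.

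Among recent fusion results, \citet{kawato2026} assumes that the law of the short-term measurements transports, and \citet{park2026} target the trial population. \citet{xu2026} use proxies to transport effects between trials in which the outcome is observed. \citet{imbens2025} also allow covariate shift, and their Appendix~E.3 discusses using short-term outcomes to weaken external validity; our comparisons are with their main theorems. We know of no earlier counterpart to Theorems~\ref{thm:main} and~\ref{thm:sharp}.

Section~\ref{sec:desc} sets up the problem and Section~\ref{sec:review} reviews proximal data fusion. Section~\ref{sec:pool} introduces pooled bridge functions, which Sections~\ref{sec:order} and~\ref{sec:free} use for the two approaches. Section~\ref{sec:est} treats estimation and Section~\ref{sec:conc} concludes. Formulae for the average treatment effect and the proofs are in the Supplementary Materials.

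\section{Problem Description}
\label{sec:desc}

We write $A\in\{0,1\}$ for the treatment, $X$ for baseline covariates, $U$ for the latent confounder, $Z$ for the proxy, $M$ for the short-term outcome and $Y\in\mathbb R$ for the long-term outcome. The label $G\in\{O,E\}$ distinguishes the observational sample from the experiment. All variables take values in standard Borel spaces. The potential values $Z^{(a)},M^{(a)},Y^{(a)}$ satisfy consistency. The data are i.i.d.\ copies of $(G,X,A,Z,M)$, together with $Y$ when $G=O$. The vectors $Z$ and $M$ may share a subvector $S$, which can be taken empty on a first reading.

We assume $p(G=g,A=a\mid X)>0$ for all $g$ and $a$. Every statement below is made within a stratum $X=x$, which is dropped from the notation. Marginal effects are obtained by averaging over $X$ in the relevant observational population. Put $\E_a^g[\,\cdot\,]=\E[\,\cdot\mid A=a,G=g]$ and $\pi_a=p(A=a\mid G=O)$. The targets are the effect of treatment on the treated and the average treatment effect,
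\[
\ETT=\E_1^O[Y^{(1)}-Y^{(0)}],\qquad \ATE=\E[Y^{(1)}-Y^{(0)}\mid G=O].
\]

\begin{assumption}[Latent Exchangeability]
\label{as:ex}
For $a\in\{0,1\}$, we have $\E[(Y^{(a)})^2\mid G=E]<\infty$ and
\[
\{A,G\}\indep\{Z^{(a)},M^{(a)},Y^{(a)}\}\mid U.
\]
\end{assumption}

\begin{assumption}[Randomization and Overlap]
\label{as:rand}
$A\indep U\mid G=E$. Let $\nu$ be the law of $U$ given $G=E$. The law of $U$ given $\{A=a,G=O\}$ has a density $\rho_a$ with respect to $\nu$, and $0<\rho_a\le B$ for some finite $B$.
\end{assumption}

\begin{assumption}[Proxy]
\label{as:proxy}
$Z\indep\{M,Y\}\mid\{U,S,A,G=O\}$.
\end{assumption}

The functions $\rho_0$ and $\rho_1$ are the selection ratios. By Bayes' rule, $\rho_a(u)$ is proportional to $p(A=a,G=O\mid u)/p(G=E\mid u)$. With $y_a(u)=\E[Y^{(a)}\mid U=u]$,
\begin{equation}
\label{eq:psi}
\ETT=\E_1^O[Y]-\psi,\qquad \psi=\int\rho_1y_0\,d\nu .
\end{equation}
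We call $Z$ \emph{complete} in arm $a$ if the only square-integrable $v$ with $\E_a^E[v(U,S)\mid Z]=0$ is $v=0$, and likewise for $M$. When $\rho_a$ is bounded away from zero, this is the same as completeness in the observational arm.

\begin{remark}
\label{rmk:imbens}
\citet{imbens2025} observe short-term outcomes $S_1,S_2,S_3$ in both samples. Given second moments, their Assumptions 1--4 imply our Assumptions~\ref{as:ex}--\ref{as:proxy} with $Z=(S_1,S_2)$, $M=(S_2,S_3)$ and $S=S_2$. In that case $\rho_a=p(A=a\mid U,G=O)/\pi_a$ is automatically bounded. They do not require the mechanism for $Y^{(a)}$ to be the same in the experiment, but this is immaterial. One can redraw $Y^{(a)}$ there from its observational law given $(U,Z^{(a)},M^{(a)})$ without changing the data or the targets.
\end{remark}

\section{\citet{ghassami2022} Approach}
\label{sec:review}

In \citet{ghassami2022}, $S$ is empty and $Z$ is used only in the observational sample. The link between the samples is external validity,
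\begin{equation}
\label{eq:ev}
G\indep\{M^{(a)},Y^{(a)}\},\qquad a\in\{0,1\}.
\end{equation}

\begin{theorem}[\citealp{ghassami2022}, Theorems 4 and 5]
\label{thm:old}
Assume positivity, Assumption~\ref{as:proxy} and \eqref{eq:ev}. Let $A$ be independent of $\{M^{(a)},Y^{(a)}\}$ given $\{U,G\}$, and also given $G=E$. If $Z$ is complete in the observational arms and $h$ solves $\E_0^O[Y-h(M)\mid Z]=0$, then
\begin{equation}
\label{eq:old}
\ETT=\frac{\E[Y\mid G=O]-\E_0^E[h(M)]}{\pi_1}.
\end{equation}
If instead $M$ is complete there and $q$ solves $\E_0^O[q(Z)\mid M]=p(M\mid A=0,G=E)/p(M\mid A=0,G=O)$, then \eqref{eq:old} holds with $\E_0^O[q(Z)Y]$ in place of $\E_0^E[h(M)]$.
\end{theorem}

\noindent{\bf Discussion of external validity.}
Under Assumptions~\ref{as:ex} and~\ref{as:rand}, the observational law of $M^{(a)}$ has density $\E_a^E[\pi_0\rho_0+\pi_1\rho_1\mid M]$ relative to its experimental law. If $M$ is complete, \eqref{eq:ev} is therefore equivalent to
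\begin{equation}
\label{eq:line}
\pi_0\rho_0+\pi_1\rho_1=1,
\end{equation}
that is, to $G\indep U$. \citet{imbens2025} assume this independence directly. Its failure can reverse the sign of \eqref{eq:old}, and no other formula based on the same variables can repair it.

\begin{example}
\label{ex:fail}
Give each value of $(A,G)$ probability $1/4$. Let $\nu$ be uniform on $\{-1,1\}$, and let $\rho_0(u)=1-u/2$ and $\rho_1(u)=1+\delta u$ with $\delta\in[1/4,1/2]$. Put $Y^{(1)}=3/16$. The other potential variables take values $\pm1$ and are independent given $U$. Each of $Z^{(0)},M^{(0)},Y^{(0)}$ has conditional mean $U/2$, and
\[
\E[M^{(1)}\mid U]=\frac{U}{8\delta},\qquad \E[Z^{(1)}\mid U]=\frac{\delta(U-\delta)}{2(1-\delta^2)}.
\]
Both proxies are complete in both arms. Since $\E_1^O[U]=\delta$,
\[
\E_1^E[M]=0,\qquad \E_1^O[M]=\tfrac18,\qquad \E_1^O[Z]=0,\qquad \E_1^O[ZM]=\tfrac1{16}.
\]
So if $Z$ is not recorded in the experiment, the law of the data does not depend on $\delta$. Yet $\ETT=3/16-\delta/2$. External validity holds at $\delta=1/2$, so \eqref{eq:old} returns $-1/16$ for every $\delta$, whereas the effect at $\delta=1/4$ is $+1/16$. All these laws satisfy the assumptions of Theorem~\ref{thm:main} below, which identifies $\ETT$ once $Z$ is recorded in the experiment.
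\end{example}

\section{Pooled Bridge Functions}
\label{sec:pool}

Fix an arm $a$, and let $W$ stand for either $Y$ or the constant $1$. All $L^2$ spaces refer to the law given $\{A=a,G=E\}$. For a number $t$, a \emph{pooled outcome bridge} $h_t\in L^2(M)$ and a \emph{pooled treatment bridge} $q_t\in L^2(Z)$ are solutions of
\begin{align}
\E_a^O[f(Z)h_t(M)]+t\,\E_a^E[f(Z)h_t(M)]&=\E_a^O[f(Z)W]&&\text{for all }f\in L^2(Z),\label{eq:h}\\
\E_a^O[q_t(Z)g(M)]+t\,\E_a^E[q_t(Z)g(M)]&=\E_a^E[g(M)]&&\text{for all }g\in L^2(M).\label{eq:q}
\end{align}
Both equations involve only observed variables. At $t=0$ they are the bridge equations of Theorem~\ref{thm:old}. Let $\mathcal H=L^2(U,S)$, and define operators into $\mathcal H$ by
\[
\Gamma_Zf=\E_a^E[f(Z)\mid U,S],\qquad \Gamma_Mg=\E_a^E[g(M)\mid U,S].
\]
A proxy is complete exactly when its operator has dense range.

\begin{assumption}[Informative Proxies]
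\label{as:inf}
In each arm, at least one of the following holds.
\begin{itemize}
\item[(i)] $Z$ is complete, and \eqref{eq:h} has a solution for $W\in\{1,Y\}$ and all sufficiently large real $t$.
\item[(ii)] $M$ is complete, and \eqref{eq:q} has a solution for all sufficiently large real $t$.
\item[(iii)] $\ran\Gamma_Z=\ran L^\alpha$ and $\ran\Gamma_M=\ran L^\beta$ for some $\alpha,\beta>0$ and some bounded, injective, positive self-adjoint operator $L$ on $\mathcal H$.
\end{itemize}
\end{assumption}

Conditions (i) and (ii) parallel the two halves of Theorem~\ref{thm:old}. Condition (iii) requires no bridge function. It is a link condition of the kind used in instrumental regression \citep{chen2011}: the two proxies smooth along a common scale, possibly by different amounts. None of $L$, $\alpha$ and $\beta$ needs to be known.

\begin{example}
\label{ex:inf}
Under Assumptions~\ref{as:ex}--\ref{as:proxy}, each of the following implies Assumption~\ref{as:inf}. In (b) and (c), $S$ is empty, the noise is independent of $U$, and all coefficients may depend on the arm.
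\begin{itemize}
\item[(a)] $(U,S)$ takes finitely many values and both proxies are complete.
\item[(b)] $U\in[0,1]^d$, and $\rho_a$ and $y_a$ extend smoothly to $\mathbb R^d$. Each of $Z^{(a)}$ and $M^{(a)}$ is an invertible affine image of $U$ plus noise with independent Laplace coordinates.
\item[(c)] $U$ is a scalar Gaussian variable in the experiment. Each of $Z^{(a)}$ and $M^{(a)}$ is a nonconstant affine function of $U$ plus nondegenerate Gaussian noise. No smoothness of $\rho_a$ or $y_a$ is needed.
\end{itemize}
\end{example}

Let $F_a$ denote the law, and the distribution function, of $\rho_a(U)$ in the experiment. Let $Q_a$ be its quantile function. Define
\[
m_a(r)=\E[Y^{(a)}\mid\rho_a(U)=r,\,G=E],\qquad
s_a^W(t)=\E_a^E\Big[\frac{\rho_a(U)\,W}{\rho_a(U)+t}\Big].
\]

\begin{theorem}
\label{thm:arm}
Under Assumptions~\ref{as:ex}--\ref{as:inf}, $F_a$ and $m_a$ are identified for $a\in\{0,1\}$, without knowledge of which part of Assumption~\ref{as:inf} holds. For large $t$, we have $s_a^W(t)=\E_a^E[h_t(M)]$ under (i) and $s_a^W(t)=\E_a^O[q_t(Z)W]$ under (ii).
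\end{theorem}

The formula under (iii) is \eqref{eq:mom} in the Supplementary Materials. Theorem~\ref{thm:old} uses only the number $s_0^Y(0)$. The rest of the curves $s_a^W$ is what will replace external validity.

\section{Approach 1: Ordered-Selection Data Fusion}
\label{sec:order}

Equation \eqref{eq:line} makes $\rho_1$ a known decreasing linear function of $\rho_0$. We keep only the monotonicity.

\begin{assumption}[Ordered Selection]
\label{as:order}
There is an unknown nonincreasing function $\varphi$ such that $\rho_1=\varphi(\rho_0)$ $\nu$-almost surely.
\end{assumption}

Equivalently, along some scalar index of $U$ the ratio $\rho_0$ is strictly decreasing and $\rho_1$ is nondecreasing. The untreated, the experimental participants and the treated are then in likelihood-ratio order. The outcomes and the proxy may depend on all of $U$, not just on this index.

\begin{example}
\label{ex:order}
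Let $\tau(U)$ be any bounded index. Suppose that a unit becomes an observational control, an experimental participant or an observational treated unit with probabilities proportional to $\exp\{c_j+b_j\tau(U)\}$ for $j=0,E,1$, where $b_0<b_E<b_1$. Then $\rho_a\propto\exp\{(b_a-b_E)\tau\}$, so $\varphi$ is a multiple of a negative power and Assumption~\ref{as:order} holds. The left side of \eqref{eq:line} is strictly convex in $\tau$. Hence \eqref{eq:line} fails as soon as the support of $\tau(U)$ has three points.
\end{example}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:ex}--\ref{as:order}, $\ETT$ is identified, and
\begin{equation}
\label{eq:main}
\ETT=\E_1^O[Y]-\int_0^1Q_1(1-v)\,m_0\big(Q_0(v)\big)\,dv .
\end{equation}
If (ii) or (iii) of Assumption~\ref{as:inf} holds in each arm, the whole law of $Y^{(0)}$ given $\{A=1,G=O\}$ is identified.
\end{theorem}

\begin{remark}
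Under \eqref{eq:line} we have $Q_1(1-v)=\{1-\pi_0Q_0(v)\}/\pi_1$. The integral in \eqref{eq:main} becomes $\{s_0^Y(0)-\pi_0\E_0^O[Y]\}/\pi_1$, which gives \eqref{eq:old}. By Remark~\ref{rmk:imbens} and Example~\ref{ex:inf}(a), when $(U,S)$ is finitely valued the hypotheses of Theorem~\ref{thm:main} follow from Assumptions 1--5 of \citet{imbens2025}. Examples~\ref{ex:fail} and~\ref{ex:order} show that they are strictly weaker.
\end{remark}

\begin{remark}
An experiment may be more extreme than both observational groups, as when it recruits the most disadvantaged units. If $\varphi$ is nondecreasing, the same proof gives \eqref{eq:main} with $Q_1(v)$ in place of $Q_1(1-v)$. If $\varphi$ is monotone in an unknown direction, at most two values of $\ETT$ are compatible with the data.
\end{remark}

\section{Approach 2: Data Fusion under Unordered Selection}
\label{sec:free}

We now drop the ordering and require only that distinct latent values are selected differently.

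\begin{assumption}[Separation]
\label{as:sep}
Each of $\rho_0$ and $\rho_1$ is one-to-one outside a $\nu$-null set.
\end{assumption}

Let $\mathcal M$ be the set of laws that satisfy Assumptions~\ref{as:ex}--\ref{as:inf} and~\ref{as:sep}. The latent space may vary within $\mathcal M$, so the number of latent values is not assumed known. Let $\mathrm{Aut}(\nu)$ be the set of invertible $\nu$-preserving maps of the latent space, modulo null sets. For $c\ge0$, define the block $\mathcal U_c=\{u:\nu(\{u\})=c\}$. Thus $\mathcal U_0$ is the atomless part, and every other block is a finite set of equally likely values. If $\nu(\mathcal U_c)>0$, let $Q_\rho^c$ and $Q_y^c$ be the quantile functions of $\rho_1$ and $y_0$ under $\nu(\cdot\mid\mathcal U_c)$.

\begin{theorem}
\label{thm:sharp}
Fix a law in $\mathcal M$, and let $\Psi$ be the set of values of $\psi$ over all laws in $\mathcal M$ with the same observed distribution.
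\begin{itemize}
\item[(a)] $\Psi=\big\{\int(\rho_1\circ\sigma)\,y_0\,d\nu:\sigma\in\mathrm{Aut}(\nu)\big\}$.
\item[(b)] With sums over the blocks of positive measure,
\[
\inf\Psi=\sum_c\nu(\mathcal U_c)\int_0^1Q^c_\rho(1-v)Q^c_y(v)\,dv,\qquad
\sup\Psi=\sum_c\nu(\mathcal U_c)\int_0^1Q^c_\rho(v)Q^c_y(v)\,dv .
\]
\item[(c)] $\ETT$ is point identified if and only if $y_0$ is almost surely constant on each block.
\end{itemize}
\end{theorem}

The bounds can be computed from $F_0$, $F_1$ and $m_0$, because $\rho_a$ carries $\mathcal U_c$ to the points of $F_a$-mass $c$, and $y_0=m_0(\rho_0)$. The theorem has opposite consequences for discrete and continuous confounders.

\begin{corollary}[Mass Matching]
\label{cor:mass}
Take a law in $\mathcal M$ for which $\nu$ is discrete with pairwise distinct masses. Let $r_a(c)$ be the atom of $F_a$ that has mass $c$. Then $\ETT$ is identified in $\mathcal M$, and
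\[
\ETT=\E_1^O[Y]-\sum_c c\,r_1(c)\,m_0\big(r_0(c)\big).
\]
\end{corollary}

When $U$ has $k$ values, ties among the masses or among the selection ratios form a Lebesgue-null set of the three latent distributions. In the setting of Example~\ref{ex:inf}(a), the corollary therefore applies to almost every pattern of selection into the experiment.

\begin{corollary}[Ordered Selection Cannot Be Weakened]
\label{cor:max}
Let $\mathcal M_0\subset\mathcal M$ consist of the laws with atomless $\nu$. At a law in $\mathcal M_0$, $\ETT$ is identified in $\mathcal M_0$ only if $y_0$ is constant. Every law in $\mathcal M_0$ has the same observed distribution as a law in $\mathcal M_0$ that satisfies Assumption~\ref{as:order}. Consequently, if a submodel of $\mathcal M_0$ identifies $\ETT$ and contains all the ordered-selection laws of $\mathcal M_0$, then \eqref{eq:main} holds throughout that submodel.
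\end{corollary}

\section{Estimation Strategies}
\label{sec:est}

We consider $n$ observations from one covariate stratum, so the results apply stratum by stratum when $X$ is finitely valued.

\subsection{Estimation with a General Confounder}

Recovering a measure from its Stieltjes transform at large real $t$ is very unstable. We use complex pooling weights close to the support instead. Let
\[
\mathcal T_\eta=\{-x-i\eta:0\le x\le B+1\}.
\]
Let $\mathcal F$ and $\mathcal G$ be the complexifications of separable reproducing kernel Hilbert spaces of functions of $Z$ and of $M$, with bounded measurable kernels. Only the three pairs $(a,W)=(0,1),(1,1),(0,Y)$ are needed.

\begin{assumption}
\label{as:rate}
We have $|Y|\le1$ and $1/B\le\rho_a\le B$ for a known $B$, and $\varphi$ is Lipschitz on $[1/B,B]$. There are $C,\kappa\ge0$ such that, for the three pairs, all $\eta\in(0,1]$ and all $t\in\mathcal T_\eta$, equations \eqref{eq:h} and \eqref{eq:q} have solutions with
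\[
(1+\|q_t\|_{\mathcal F})(1+\|h_t\|_{\mathcal G})\le C\eta^{-\kappa}.
\]
\end{assumption}

The growth condition holds in Example~\ref{ex:inf}(b) with Sobolev kernels. Write $\hat\E_a^g$ for the sample mean in the cell $\{A=a,G=g\}$, and set $\eta=n^{-1/(2\kappa+2)}$.

\begin{itemize}
\item {\bf Step 1.} For each arm and each $t\in\mathcal T_\eta$, solve the ridge problem
\[
\hat q_t=\arg\min_{q\in\mathcal F}\ \sup_{\|g\|_{\mathcal G}\le1}\Big|\hat\E_a^O[qg]+t\,\hat\E_a^E[qg]-\hat\E_a^E[g]\Big|^2+\frac{\|q\|_{\mathcal F}^2}{n},
\]
and put $\hat s_a^W(t)=\hat\E_a^O[\hat q_t(Z)W]$.
\item {\bf Step 2.} For a signed measure $\mu$, write $s_\mu(t)=\int r(r+t)^{-1}\mu(dr)$. Choose probability measures $\hat F_0,\hat F_1$ on $[1/B,B]$ and a signed measure $\hat N_0$ with $|\hat N_0|\le\hat F_0$ that minimize, to within $\eta$, the convex criterion
\[
\sup_{t\in\mathcal T_\eta}\max\big\{|s_{\hat F_0}(t)-\hat s_0^1(t)|,\ |s_{\hat F_1}(t)-\hat s_1^1(t)|,\ |s_{\hat N_0}(t)-\hat s_0^Y(t)|\big\}.
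\]
\item {\bf Step 3.} Define $\hat\theta$ by \eqref{eq:main}, using $\hat\E_1^O[Y]$, the quantile functions $\hat Q_a$ of $\hat F_a$, and $\hat m_0=d\hat N_0/d\hat F_0$.
\end{itemize}

Step 1 adapts the kernel moment estimator of \citet{mastouri2021}. As in \citet{kallus2021}, its analysis uses one bridge to control the error made in estimating the other.

\begin{theorem}
\label{thm:rate}
Under Assumptions~\ref{as:ex}--\ref{as:order} and~\ref{as:rate}, $\hat\theta-\ETT=O_p\big(n^{-1/(2\kappa+2)}\log n\big)$.
\end{theorem}

\subsection{Estimation with a Finite Confounder}

Suppose that $S$ is empty and that $U$ has support $\{1,\dots,k\}$ with $k$ known. In each arm, take bounded features $f(Z),g(M)\in\mathbb R^k$ whose first coordinates equal $1$. Assume that the matrices $\Phi_Z$ and $\Phi_M$, with columns $\E_a^E[f\mid U=u]$ and $\E_a^E[g\mid U=u]$, are invertible. Such features exist when both proxies are complete. As in \citet{hu2008}, the matrix
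\[
K_a=\E_a^E[gf^\top]^{-1}\,\E_a^O[gf^\top]
\]
can be diagonalized, and here its eigenvalues are the $\rho_a(u)$. Under Assumption~\ref{as:sep}, let $P_{au}$ be its spectral projections and put $q_{au}(Z)=f(Z)^\top P_{au}e_1$. Define $h_{au}(M)$ in the same way, with $f$ and $g$ exchanged. Then
\begin{equation}
\label{eq:finite}
\nu(\{u\})=\E_a^E[q_{au}],\qquad
\ETT=\E_1^O[Y]-\sum_u\E_1^O[q_{1u}]\,\frac{\E_0^O[q_{0u}Y]}{\E_0^O[q_{0u}]} .
\end{equation}
Let $\tilde\theta$ be the sample version of this expression. The eigenvalues of the two arms are paired in opposite order under Approach 1, and by the ranks of their estimated masses under Approach 2. Set $\tilde\theta=0$ if a step is undefined or an eigenvalue is not real.

\begin{theorem}
\label{thm:if}
In this setting, let Assumptions~\ref{as:ex}--\ref{as:proxy} and~\ref{as:sep} hold. Suppose that Assumption~\ref{as:order} holds or that the masses of $\nu$ are distinct, and use the corresponding pairing. Then $\tilde\theta$ is asymptotically linear with influence function
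\[
\mathrm{IF}=I_1^O\Big\{Y-\sum_uy_0(u)q_{1u}(Z)-\ETT\Big\}-\sum_uD_{1u}
-\sum_u\frac{\rho_1(u)}{\rho_0(u)}\Big[I_0^Oq_{0u}(Z)\{Y-y_0(u)\}-D_{0u}\Big],
\]
where $I_a^g=I(A=a,G=g)/p(A=a,G=g)$ and
\[
D_{au}=\{I_a^O-\rho_a(u)I_a^E\}\,q_{au}(Z)\sum_{v\ne u}\rho_a(v)\,\frac{y_0(u)-y_0(v)}{\rho_a(u)-\rho_a(v)}\,h_{av}(M).
\]
In particular, $\sqrt n(\tilde\theta-\ETT)$ converges in law to $N(0,\E[\mathrm{IF}^2])$.
\end{theorem}

\section{Conclusion and Discussion}
\label{sec:conc}

An experiment need not represent the target population in order to correct long-term confounding. Within each arm, the comparison of the two samples reveals the law of the selection ratio. Across arms, randomization supplies a common latent population. For finitely many latent types, matching their frequencies generically completes the identification. For a continuous confounder that information is absent, and an ordering of the three populations takes its place.

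Mass matching needs no substantive ordering, but it is fragile when two types are almost equally frequent, and Theorem~\ref{thm:if} is not uniform near such ties. Ordered selection is preferable when one latent index plausibly drives both enrollment and treatment. We have not determined the identified set when both Assumptions~\ref{as:order} and~\ref{as:sep} fail, and our model excludes a proxy that directly affects the treatment. We claim neither that the rate in Theorem~\ref{thm:rate} is optimal nor that the estimator in Theorem~\ref{thm:if} is efficient. Their finite-sample behavior remains to be studied.

\newpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Identification of ATE}

\begin{theorem}
\label{thm:ate}
Under Assumptions~\ref{as:ex}--\ref{as:order} with $\varphi$ strictly decreasing,
\[
\ATE=\int_0^1\{\pi_0Q_0(v)+\pi_1Q_1(1-v)\}\big\{m_1(Q_1(1-v))-m_0(Q_0(v))\big\}\,dv .
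\]
Under the conditions of Corollary~\ref{cor:mass},
\[
\ATE=\sum_cc\,\{\pi_0r_0(c)+\pi_1r_1(c)\}\big\{m_1(r_1(c))-m_0(r_0(c))\big\}.
\]
\end{theorem}

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:pool}}

Fix an arm and drop the subscript $a$. By Assumptions~\ref{as:ex} and~\ref{as:rand}, the law of $(U,Z,M,Y)$ in the observational arm has the positive density $\rho(U)\le B$ relative to its law in the experimental arm. The conditional laws given $(U,S)$ thus agree, and the independence in Assumption~\ref{as:proxy} holds in both. Let $w=\E^E[W\mid U,S]\in\mathcal H$. Conditioning on $(U,S)$ gives, for $f\in L^2(Z)$ and $g\in L^2(M)$,
\begin{equation}
\label{eq:basic}
\E^E[fg]=\langle\Gamma_Zf,\Gamma_Mg\rangle,\qquad
\E^O[fg]=\langle\Gamma_Zf,\rho\,\Gamma_Mg\rangle,\qquad
\E^O[fW]=\langle\Gamma_Zf,\rho w\rangle .
\end{equation}
So $T=\Gamma_M^*\Gamma_Z$ and $T^O=\Gamma_M^*\rho\,\Gamma_Z$ are determined by the observed distribution. Equations \eqref{eq:h} and \eqref{eq:q} are equivalent, respectively, to
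\begin{equation}
\label{eq:latent}
\Gamma_Z^*\{(\rho+t)\Gamma_Mh_t-\rho w\}=0,\qquad
\Gamma_M^*\{(\rho+t)\Gamma_Zq_t-1\}=0 .
\end{equation}
Operators are extended linearly to complex functions.

\begin{lemma}
\label{lem:bridge}
Let $t\in\mathbb C\setminus[-B,0]$. If $Z$ is complete and $h_t$ exists, then $s^W(t)=\E^E[h_t]$. If $M$ is complete and $q_t$ exists, then $s^W(t)=\E^O[q_tW]$. Whenever both bridges exist, $\E^E[h_t]=\E^O[q_tW]$.
\end{lemma}

\begin{proof}
In the first case, \eqref{eq:latent} gives $\Gamma_Mh_t=\rho w/(\rho+t)$, and we take expectations. In the second it gives $\Gamma_Zq_t=1/(\rho+t)$, and we use \eqref{eq:basic}. For the last claim, put $f=q_t$ in \eqref{eq:h} and $g=h_t$ in \eqref{eq:q}. The left sides coincide.
\end{proof}

\begin{lemma}
\label{lem:link}
Let $R_\lambda=(T^*T+\lambda)^{-1}T^*$. Under Assumption~\ref{as:inf}(iii), both proxies are complete, and for every integer $j\ge0$,
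\begin{equation}
\label{eq:mom}
\E^E[\rho(U)^{j+1}W]=\lim_{\lambda\downarrow0}\E^O\big[W\,\{R_\lambda(T^OR_\lambda)^j1\}(Z)\big].
\end{equation}
\end{lemma}

\begin{proof}
Positive powers of $L$ have dense range, so both proxies are complete. In particular $\ker T=\ker\Gamma_Z$. Let $\mathcal K$ be the orthogonal complement of this kernel. It is invariant under $|T|=(T^*T)^{1/2}$.

By the closed graph theorem, $V=L^{-\alpha}\Gamma_Z$ is a bounded bijection from $\mathcal K$ to $\mathcal H$, so it has a bounded inverse. Likewise $\Gamma_M=L^\beta V'$ with $V'$ bounded and onto, so $V'^*$ is bounded below. Writing $\asymp$ for two-sided bounds with constant factors, we get
\[
\big\||T|f\big\|=\|V'^*L^{\alpha+\beta}Vf\|\asymp\|L^{\alpha+\beta}Vf\|,\qquad f\in\mathcal K .
\]
We use the Heinz--Kato inequality \citep{kato1961}. Let $D_1,D_2$ be bounded nonnegative self-adjoint operators on two Hilbert spaces, and let $J$ be a bounded operator between the spaces with $\|D_2Jf\|\le c\|D_1f\|$ for all $f$. Then $\|D_2^\gamma Jf\|\le c^\gamma\|J\|^{1-\gamma}\|D_1^\gamma f\|$ for $0<\gamma<1$. Applying this to $V$ and to $V^{-1}$, with $\gamma=\alpha/(\alpha+\beta)$, gives
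\begin{equation}
\label{eq:equiv}
\|\Gamma_Zf\|=\|L^\alpha Vf\|\asymp\big\||T|^\gamma f\big\|,\qquad f\in\mathcal K .
\end{equation}

Put $\Pi_\lambda=\Gamma_ZR_\lambda\Gamma_M^*$, so that $\Pi_\lambda\Gamma_Zf=\Gamma_ZR_\lambda Tf$. On $\mathcal K$, the operator $R_\lambda T=(T^*T+\lambda)^{-1}T^*T$ is a contraction, commutes with $|T|^\gamma$, and converges strongly to the identity. Hence $\Pi_\lambda\Gamma_Zf\to\Gamma_Zf$. By \eqref{eq:equiv}, also $\|\Pi_\lambda\Gamma_Zf\|\le C\|\Gamma_Zf\|$ with $C$ independent of $\lambda$. Since $\ran\Gamma_Z$ is dense, the $\Pi_\lambda$ are uniformly bounded and converge strongly to the identity on $\mathcal H$.

Finally, $1=\Gamma_M^*1$ and $T^OR_\lambda\Gamma_M^*=\Gamma_M^*\rho\,\Pi_\lambda$. By \eqref{eq:basic}, the expectation on the right of \eqref{eq:mom} equals $\langle\Pi_\lambda(\rho\,\Pi_\lambda)^j1,\rho w\rangle$. Products of uniformly bounded, strongly convergent operators converge strongly, so the limit is $\langle\rho^j,\rho w\rangle$.
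\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arm}]
The two formulae are in Lemma~\ref{lem:bridge}. Take two laws that satisfy the assumptions and have the same observed distribution, and let $B$ be a bound valid for both. We claim that they have the same moments $\E^E[\rho^{j+1}W]$, $j\ge0$.

If both satisfy (iii), this is Lemma~\ref{lem:link}. Otherwise one of them satisfies (i) or (ii). If the other satisfies (iii), it has two complete proxies and shares the bridge functions of the first, so it also satisfies (i) or (ii). By the three parts of Lemma~\ref{lem:bridge}, the two laws then have the same $s^W(t)$ for all large $t$. For $t>B$,
\[
s^W(t)=\sum_{j\ge0}(-1)^jt^{-j-1}\,\E^E[\rho^{j+1}W],
\]
and uniqueness of power series coefficients proves the claim.

These numbers are the moments of the finite signed measures $rF(dr)$ and $r\,m(r)F(dr)$ on $[0,B]$. By the Weierstrass theorem, the moments determine the measures. Since $F(\{0\})=0$, they determine $F$ and, $F$-almost everywhere, $m$.
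\end{proof}

\begin{proof}[Verification of Example~\ref{ex:inf}]
(a) The space $\mathcal H$ is finite dimensional, so $\Gamma_Z$ and $\Gamma_M$ are onto. Both equations in \eqref{eq:latent} can therefore be solved for $t>0$.

(b) Let $\epsilon$ have independent centered Laplace coordinates with scales $b_j$. For a smooth compactly supported $v$, Fourier transformation gives
\[
\E\Big[\Big\{\prod_j(1-b_j^2\partial_j^2)v\Big\}(x+\epsilon)\Big]=v(x).
\]
After an affine change of variables, this shows that the ranges of $\Gamma_Z$ and $\Gamma_M$ contain the restrictions of all such $v$. They are therefore dense. Let $\chi$ be a smooth cutoff equal to one on $[0,1]^d$. Taking $v=\chi/(\rho+t)$ and $v=\chi\rho w/(\rho+t)$ produces both bridges, for large real $t$ and for $t\in\mathcal T_\eta$. In the latter case $|\rho+t|\ge\eta$, so the derivatives of $v$ of order $\ell$ are $O(\eta^{-\ell-1})$. This proves the growth condition of Assumption~\ref{as:rate} for Sobolev spaces of any integer order above $d/2$.

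(c) Standardize $U$ and $Z$ in the experiment, and let $r$ be their correlation, so that $0<|r|<1$. The orthonormal Hermite polynomials satisfy $\E^E[H_j(Z)\mid U]=r^jH_j(U)$. If $LH_j=e^{-j}H_j$, then $\ran\Gamma_Z=\ran L^{-\log|r|}$. The same argument, with the same $L$, applies to $M$.
\end{proof}

\subsection{Proofs of Sections~\ref{sec:order} and~\ref{sec:free}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $v\mapsto\varphi(Q_0(1-v))$ is nondecreasing and sends the uniform law on $(0,1)$ to $F_1$. It therefore equals $Q_1$ almost everywhere, that is,
\begin{equation}
\label{eq:phi}
\varphi(Q_0(v))=Q_1(1-v)\qquad\text{for almost all }v .
\end{equation}
Conditioning on $\rho_0$ in \eqref{eq:psi} gives
\[
\psi=\int\varphi(\rho_0)\,y_0\,d\nu=\int\varphi\,m_0\,dF_0=\int_0^1Q_1(1-v)\,m_0(Q_0(v))\,dv .
\]
The right side is identified by Theorem~\ref{thm:arm}. Conditions (ii) and (iii) do not involve $Y$. Under them the argument applies to $I(Y\le y)$ for every $y$, which identifies the counterfactual law.
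\end{proof}

Below, an isomorphism is an invertible measure-preserving map modulo null sets. We use two facts about standard Borel spaces. A one-to-one Borel map has a Borel image and a Borel inverse, and any two atomless probability spaces are isomorphic \citep[15.2 and 17.41]{kechris1995}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\Lambda_a(\cdot\mid u)$ be the law of $(Z^{(a)},M^{(a)},Y^{(a)})$ given $U=u$, and let $\sigma\in\mathrm{Aut}(\nu)$. Build a new law by keeping $p(A,G)$, $\nu$, $\rho_0$ and $\Lambda_0$, and replacing $\rho_1(u)$ and $\Lambda_1(\cdot\mid u)$ by $\rho_1(\sigma u)$ and $\Lambda_1(\cdot\mid\sigma u)$. Given $U$, draw the two potential vectors independently of each other and of $(A,G)$.

The cells with $A=0$ are unchanged. In each cell with $A=1$, the new law of $(\sigma U,Z,M,Y)$ is the old law of $(U,Z,M,Y)$. The observed distribution is thus unchanged. Assumptions~\ref{as:ex} and~\ref{as:rand} hold by construction. Assumptions~\ref{as:proxy}, \ref{as:inf} and~\ref{as:sep} concern one arm at a time and are invariant under isomorphisms. So the new law is in $\mathcal M$, and its value of $\psi$ is $\int(\rho_1\circ\sigma)y_0\,d\nu$.

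Conversely, mark with primes another law in $\mathcal M$ with the same observed distribution. Theorem~\ref{thm:arm} gives $F_a'=F_a$ and $m_0'=m_0$. By separation, $\rho_a$ and $\rho_a'$ are isomorphisms onto $(\mathbb R,F_a)$, and $y_0=m_0(\rho_0)$, $y_0'=m_0(\rho_0')$. Hence $\tau_a=(\rho_a')^{-1}\circ\rho_a$ is an isomorphism from $\nu$ to $\nu'$, and
\[
y_0'\circ\tau_0=y_0,\qquad \rho_1'\circ\tau_0=\rho_1\circ\tau_1^{-1}\circ\tau_0 .
\]
So $\psi'=\int(\rho_1\circ\sigma)y_0\,d\nu$ with $\sigma=\tau_1^{-1}\circ\tau_0\in\mathrm{Aut}(\nu)$.

(b) An automorphism preserves each block, and automorphisms of the countably many blocks of positive measure can be combined freely. The contribution of $\mathcal U_c$ is at most $B\int_{\mathcal U_c}|y_0|\,d\nu$ in absolute value, so we may optimize block by block. The Hardy--Littlewood inequality bounds the mean of a product by its values under the oppositely ordered and the equally ordered quantile couplings. These are the two integrals in the statement. For $c>0$, permutations attain them.

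On $\mathcal U_0$, normalize the measure. Split the block into $N$ sets of equal measure in increasing order of $y_0$, and also into $N$ sets of equal measure in increasing order of $\rho_1$. Ties can be split because the measure is atomless. Choose $\sigma$ mapping the $j$th set of the first partition isomorphically onto the $j$th set of the second. Let $\bar Q_N$ be the step function that averages $Q_\rho^0$ over each interval $((j-1)/N,j/N]$. Replace $\rho_1\circ\sigma$ by its average on each set and apply the Cauchy--Schwarz inequality. This gives
\[
\Big|\int(\rho_1\circ\sigma)\,y_0\,d\nu(\cdot\mid\mathcal U_0)-\int_0^1\bar Q_NQ_y^0\Big|\le\|Q^0_\rho-\bar Q_N\|_2\,\|Q^0_y\|_2 .
\]
Since $\bar Q_N\to Q_\rho^0$ in $L^2$, the upper bound is approached. Reversing the order of one partition approaches the lower bound.

(c) If $y_0$ is constant on each block, the two bounds coincide. Suppose that it is not constant on some block. That block is not a single atom, so by separation $\rho_1$ is not constant on it either. Two nonconstant nondecreasing functions on $(0,1)$ have strictly positive covariance, and reversing one of them makes the covariance strictly negative. The bounds then differ.
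\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Each block of positive measure is a single point, so Theorem~\ref{thm:sharp}(c) applies. If the point $u$ has mass $c$, then $\rho_a(u)=r_a(c)$ and $y_a(u)=m_a(r_a(c))$. Substitute these in \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
There is one block, and the laws constructed for Theorem~\ref{thm:sharp}(a) stay in $\mathcal M_0$. This gives the first claim. By separation, $F_a$ has no atoms. So $\xi_a=F_a(\rho_a)$ is uniform, and $Q_a(\xi_a)=\rho_a$ almost surely. Thus $\xi_a$ is an isomorphism onto $(0,1)$. The automorphism $\sigma=\xi_1^{-1}\circ(1-\xi_0)$ satisfies $\rho_1\circ\sigma=Q_1(1-F_0(\rho_0))$, so the corresponding law obeys Assumption~\ref{as:order}. A submodel that contains both this law and the original one, and identifies $\ETT$, gives them the same effect. That common value is \eqref{eq:main}.
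\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
We have $\ATE=\int(\pi_0\rho_0+\pi_1\rho_1)(y_1-y_0)\,d\nu$. In both cases $\rho_0$ and $\rho_1$ generate the same $\sigma$-field up to null sets, so $y_a$ can be replaced by $m_a(\rho_a)$. In the first case, \eqref{eq:phi} shows that $(\rho_0,\rho_1)$ is distributed as $(Q_0(v),Q_1(1-v))$ with $v$ uniform. In the second, it equals $(r_0(c),r_1(c))$ with probability $c$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The symbol $\lesssim$ hides constants that do not depend on $n$ or $t$.

\emph{Error in the transforms.} Fix one of the three pairs $(a,W)$. Let $(\cdot,\cdot)$ be the complex bilinear extension of the real inner product of either kernel space. Define operators $C^O,C^E:\mathcal F\to\mathcal G$ and elements $b\in\mathcal G$, $d\in\mathcal F$ by
\[
(g,C^Of)=\E_a^O[fg],\quad (g,C^Ef)=\E_a^E[fg],\quad (g,b)=\E_a^E[g],\quad (f,d)=\E_a^O[fW].
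\]
Put $C_t=C^O+tC^E$, and let hats denote sample versions. Given the cell memberships, each of $\hat C^O,\hat C^E,\hat b,\hat d$ is an average of bounded i.i.d.\ elements of a Hilbert space, using the Hilbert--Schmidt norm for operators. Its mean squared error is at most a constant divided by the cell size. Hence
\[
\varepsilon:=n^{-1/2}+\|\hat C^O-C^O\|+\|\hat C^E-C^E\|+\|\hat b-b\|+\|\hat d-d\|=O_p(n^{-1/2}).
\]
The bridge equations give $C_tq_t=b$ and $(h_t,C_tf)=(f,d)$ for all $f$. At least one proxy is complete, so Lemma~\ref{lem:bridge} gives $s_a^W(t)=(h_t,b)$.

The criterion in Step 1 is $\|\hat C_tq-\hat b\|^2+\|q\|^2/n$. Its value at $q_t$ is $\lesssim\varepsilon^2(1+\|q_t\|)^2$, and therefore
\[
\|\hat C_t\hat q_t-\hat b\|\lesssim\varepsilon(1+\|q_t\|),\qquad
\|\hat q_t\|\lesssim\sqrt n\,\varepsilon(1+\|q_t\|).
\]
Since $\sqrt n\,\varepsilon\ge1$, it follows that $\|C_t\hat q_t-b\|\lesssim\sqrt n\,\varepsilon^2(1+\|q_t\|)$. Now
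\[
\hat s_a^W(t)-s_a^W(t)=(\hat q_t,\hat d-d)+(h_t,C_t\hat q_t-b).
\]
By Assumption~\ref{as:rate} and the choice of $\eta$,
\[
\sup_{t\in\mathcal T_\eta}|\hat s_a^W(t)-s_a^W(t)|\lesssim\sqrt n\,\varepsilon^2\eta^{-\kappa}=O_p(\eta).
\]

\emph{Error in the measures.} Let $dN_0=m_0\,dF_0$. The triple $(F_0,F_1,N_0)$ is feasible in Step 2. So each of the differences $\mu=\hat F_0-F_0$, $\hat F_1-F_1$, $\hat N_0-N_0$ satisfies $\sup_{\mathcal T_\eta}|s_\mu|=O_p(\eta)$, and each has total variation at most $2$.

Let $\ell$ be a function on $[1/B,B]$ with supremum norm and Lipschitz constant at most $1$. Extend $\ell(r)/r$ to a function $\tilde\ell$ on $\mathbb R$ that vanishes outside $[0,B+1]$ and whose norm and Lipschitz constant are bounded in terms of $B$. For the Poisson kernel $p_\eta(x)=\eta/\{\pi(x^2+\eta^2)\}$,
\[
\|\tilde\ell-p_\eta*\tilde\ell\|_\infty\lesssim\int\min(|x|,1)\,p_\eta(x)\,dx\lesssim\eta\log(e/\eta).
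\]
By Fubini's theorem,
\[
\int(p_\eta*\tilde\ell)(r)\,r\,\mu(dr)=\frac1\pi\int_0^{B+1}\tilde\ell(x)\,\mathrm{Im}\,s_\mu(-x-i\eta)\,dx .
\]
Hence $\sup_\ell|\int\ell\,d\mu|=O_p(\eta\log n)$. The distance $\int_0^1|\hat Q_a-Q_a|$ is the supremum of $\int\ell\,d(\hat F_a-F_a)$ over $1$-Lipschitz $\ell$, by Kantorovich--Rubinstein duality. The interval is bounded, so this distance is also $O_p(\eta\log n)$.

\emph{Error in the effect.} Let $\hat\psi$ be the integral computed in Step 3. Then
\[
\hat\psi-\psi=\int_0^1\{\hat Q_1(1-v)-\varphi(\hat Q_0(v))\}\,\hat m_0(\hat Q_0(v))\,dv+\int\varphi\,d(\hat N_0-N_0).
\]
By \eqref{eq:phi} and $|\hat m_0|\le1$, the first term is at most $\int_0^1|\hat Q_1-Q_1|+\mathrm{Lip}(\varphi)\int_0^1|\hat Q_0-Q_0|$ in absolute value. Both terms are thus $O_p(\eta\log n)$. The error of $\hat\E_1^O[Y]$ is $O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:if}]
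In one arm, write $\nu_u=\nu(\{u\})$, $\rho_u=\rho_a(u)$ and $\mu_u=\nu_u\rho_u$. By \eqref{eq:basic},
\[
\E^E[gf^\top]=\Phi_M\diag(\nu)\Phi_Z^\top,\qquad \E^O[gf^\top]=\Phi_M\diag(\mu)\Phi_Z^\top .
\]
So $K=\Phi_Z^{-\top}\diag(\rho)\Phi_Z^\top$. Since $\Phi_Z^\top e_1$ is the vector of ones, $P_ue_1=\Phi_Z^{-\top}e_u$, and hence $\E[q_u\mid U]=I(U=u)$. Similarly $\E[h_u\mid U]=I(U=u)$. This proves \eqref{eq:finite}.

The eigenvalues are real and simple, so they and their projections are smooth functions of the cell means near the truth. The inequalities that define the pairing are strict, so the pairing is correct throughout a neighborhood of the truth. The delta method then gives asymptotic linearity, and it remains to compute the derivative.

Use $(q_u)$ and $(h_u)$ as bases of the two feature spaces. In these bases, the matrices $C^g_{vu}=\E^g[h_vq_u]$ equal $\diag(\nu)$ for $g=E$ and $\diag(\mu)$ for $g=O$, and the constant function is $\sum_uq_u$. Let dots denote first-order changes. For $v\ne u$,
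\[
\mu_v\dot K_{vu}=\rho_v(\dot C^O_{vu}-\rho_u\dot C^E_{vu}).
\]
The off-diagonal entries of $C^g$ vanish, so this quantity has influence function $\rho_v(I_a^O-\rho_uI_a^E)h_vq_u$. Differentiating $KP_u=P_uK$ and $P_u^2=P_u$ gives $\dot P_u=\sum_{v\ne u}(P_v\dot KP_u+P_u\dot KP_v)/(\rho_u-\rho_v)$. Therefore
\[
\dot q_u=\sum_{v\ne u}\frac{\dot K_{vu}q_v+\dot K_{uv}q_u}{\rho_u-\rho_v}.
\]

In arm 1, exchanging $u$ and $v$ in the second summand gives
\[
\sum_uy_0(u)\,\E_1^O[\dot q_u]=\sum_u\sum_{v\ne u}\mu_v\dot K_{vu}\,\frac{y_0(u)-y_0(v)}{\rho_u-\rho_v},
\]
which has influence function $\sum_uD_{1u}$. Adding the variation of the outer mean, arm 1 contributes $I_1^O\{\sum_uy_0(u)q_{1u}-\psi\}+\sum_uD_{1u}$ to the influence function of the estimate of $\psi$.

In arm 0, $y_0(u)$ solves $\E_0^O[q_u\{Y-y_0(u)\}]=0$. Moreover $\E_0^O[q_v\{Y-y_0(u)\}]=\mu_v\{y_0(v)-y_0(u)\}$. Differentiating the first equation shows that the estimate of $y_0(u)$ has influence function
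\[
\frac{I_0^Oq_{0u}\{Y-y_0(u)\}-D_{0u}}{\nu_u\rho_0(u)} .
\]
This estimate enters $\psi$ with weight $\nu_u\rho_1(u)$. Subtracting the contributions of both arms from $I_1^O\{Y-\E_1^O[Y]\}$ gives $\mathrm{IF}$. It has a finite variance because the features are bounded and $Y$ is square integrable.
\end{proof}

\end{document}
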